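# DC Microgrids with Self-Tuning Nested Control: Exact Current Sharing Whenever the Voltage Limits Allow It, and the Price of Plug-and-Play

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers DC microgrids with RL lines, capacitive buses and constant-impedance/constant-current (ZI) loads, whose converters communicate over a connected undirected graph. We give a distributed controller that uses no network parameters and keeps every converter voltage within its limits at all times. One gain per converter tunes itself. On every such microgrid, the closed loop converges for all positive tuning parameters, every constant load and every initial state. The limit shares current *exactly* in proportion to the ratings whenever the voltage limits allow it, and otherwise minimizes the total sharing mismatch. If the self-tuning gains are replaced by a sufficiently small common constant, the set of optimal equilibria is globally exponentially stable.

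For loads drifting at rate $\delta$, the self-tuning controller has asymptotic excess mismatch $O(\delta\psi(t))$, where the design function $\psi$ may diverge arbitrarily slowly. We prove that this factor cannot be removed. On a suitable two-converter microgrid, no deterministic causal controller that respects the voltage limits can both recover sharing after every passive plug-in and maintain feasible sharing under slow load drift. This holds even for centralized or adaptive controllers and for approximate sharing.

**Index Terms**—DC microgrids, voltage containment, proportional current sharing, self-tuning control, plug-and-play limitations

## I. Introduction

Converter-interfaced distributed generators (DGs) in a DC microgrid have two basic duties. They should divide the load in proportion to their ratings, and they must keep their voltages within a prescribed band. These duties compete, because voltage differences are what move current through the lines. The network also changes during its lifetime, so the controller should not have to be redesigned whenever a line or a bus is added.

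### A. Literature Review and Research Gap

Consensus-based controllers can combine exact current sharing with regulation of an *average* voltage [2]–[4]. Their passivity-based versions need no line data, but they do not bound the individual voltages. Input saturation can be included when the controller is synthesized for a given network [5].

Abdolmaleki and Bergna-Diaz [6] enforced individual limits with a saturated local integrator nested inside a distributed optimizer, without a stability proof. The AC counterpart [7] identifies the underlying gap: existing controllers may fail to share even when sharing is possible within the limits.

Skaga and coauthors [1], [8], [9] gave global exponential stability (G.E.S.) certificates for modified DC controllers. All three rely on time-scale separation and conditions on integrator leakage. In the latest one [1], the leakage biases the currents, an added linear term weakens containment, and the tuning requires a worst-case optimization over the complete network model.

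These works leave the central question open. Can one controller, tuned without knowledge of the network, enforce the limits and achieve exact sharing whenever it is possible? If so, how strong a stability guarantee can it have?

### B. Contributions

We answer both questions for the electrical model of [1].

- **One controller for every microgrid (Theorem 1).** Under constant loads it converges globally, for all positive tuning parameters, to the best sharing that the voltage limits permit. Under drifting loads its error bound deteriorates only by an arbitrarily slowly growing factor.
- **G.E.S. without sharing bias (Theorem 2).** With a small fixed common gain, the set of optimal equilibria is G.E.S. The gain threshold depends only on component bounds, the number of DGs per bus and the communication spectrum.
- **A limit for all controllers (Theorem 3, Corollary 1).** No deterministic causal controller with voltage containment can remove the growing factor while recovering from every passive plug-in. In particular, no fixed finite-dimensional, time-invariant, locally Lipschitz controller with containment can give every microgrid, at every constant load, a globally asymptotically stable equilibrium that shares current whenever feasible.

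Several ingredients are known. We use the primal–dual communication layer of [6], [7] with a different input, the passivity argument behind average voltage regulation [2], [3], a standard anti-windup PI controller [10], and dynamic average consensus [11]. Lowering an integral gain according to the accumulated error is the idea of adaptive low-gain control [12], [13]. Agner et al. [14] showed that saturated PI control of M-matrix networks minimizes an $\ell_1$ error from *given* setpoints. Lemma 2 is an analogue in which the setpoint is itself unknown. The proof of Theorem 3 uses the familiar fact that a bounded input can hold an antistable system only within a bounded region [15].

Section II gives the model and the controller. Section III studies steady states and stability, and Section IV treats the two tunings. Section V proves the limitation through an analytical case study, and Section VI concludes.

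## II. System Modeling and Control Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. Differential inequalities hold almost everywhere.

As in [1], the physical layer has $n\ge2$ DGs and obeys
$$
\begin{aligned}
L^{\mathcal G}\dot I&=u-\beta^{\mathcal G}V-R^{\mathcal G}I,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I-GV-d.
\end{aligned}\tag{1}
$$
Here $u$ and $I$ are the converter voltages and currents, $I^{\mathcal E}$ the line currents, $V$ the bus voltages and $d$ the current loads. The inductance, resistance, capacitance and load conductance matrices are diagonal and positive definite. The matrix $\beta^{\mathcal E}$ is the line incidence matrix. Each row of $\beta^{\mathcal G}$ has a single nonzero entry, equal to one, at the bus of that DG. We set $x=\mathrm{col}(I,I^{\mathcal E},V)$.

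Let $r_i>0$ be the rated current of DG $i$, and let
$$\mathcal U=[V_{\min},V_{\max}]^n=[V^*-\Delta,V^*+\Delta]^n,\qquad \Delta>0.$$
The control objectives are *voltage containment*, $u(t)\in\mathcal U$ for all $t$, and *proportional current sharing*, meaning that all ratios $I_i/r_i$ agree in steady state. We measure the sharing mismatch by the total misallocated current
$$
J(I)=\Big\|I-\frac{\mathbf 1^\top I}{\mathbf 1^\top r}\,r\Big\|_1 .
$$
Let $J^*(d)$ be the minimum of $J$ over all steady states of (1) with load $d$ and $u\in\mathcal U$. Sharing is *feasible* if $J^*(d)=0$.

**Assumption 1.** The communication graph is undirected and connected, with Laplacian $\mathcal L$.

### A. Nonlinear Nested Distributed Control Framework

Let $\mathrm{sat}$ be the projection onto $[V_{\min},V_{\max}]$. DG $i$ runs
$$w_i=v_i+k_i(r_i\lambda_i-I_i),\qquad u_i=\mathrm{sat}(w_i),\qquad m_i=(w_i-u_i)/k_i,\tag{2a}$$
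$$\tau_i\dot v_i=u_i-v_i,\tag{2b}$$
$$\tau_i^p\dot\lambda_i=r_i(\sigma_i-u_i)-b_i\lambda_i-(\mathcal L\zeta)_i,\tag{2c}$$
$$\tau_i^d\dot\zeta_i=(\mathcal L\lambda)_i,\tag{2d}$$
$$\dot\varphi_i=y_i,\qquad y_i=m_i-(\mathcal L\varphi)_i,\tag{2e}$$
$$\dot\sigma_i=-g_iy_i.\tag{2f}$$
The parameters $k_i,\tau_i,\tau_i^p,\tau_i^d,b_i$ are arbitrary positive numbers. The gains $g_i(t)\ge0$ are specified in Section IV. Each DG measures its own current and exchanges $\lambda_i,\zeta_i,\varphi_i$ with its neighbors. Containment holds by (2a).

There are three nested loops.

1. The inner loop (2a)–(2b) is a PI current controller. In steady state, $m_i$ is the current that DG $i$ fails to deliver because it is saturated.
2. The middle loop (2c)–(2d) agrees on a per-unit current setpoint by regulating the weighted average voltage. The term $b_i\lambda_i$ is a droop on that average and does not bias the sharing.
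3. The outer loop (2e)–(2f) estimates the average of the $m_i$ and moves the voltage references $\sigma_i$ to relieve saturation.

### B. Dynamical Model of the Closed-Loop DC Microgrid

Let $\mathcal K,\tau,\tau_p,\tau_d,\mathcal B$ be the diagonal matrices of the parameters above, and let $\Lambda=\mathrm{diag}(1/r_i)$. From (2a),
$$
\Lambda^{-1}\lambda-I=\mathcal K^{-1}(u-v)+m.\tag{3}
$$
The quantity $\mathbf 1^\top\tau_d\zeta$ is conserved, and adding multiples of $\mathbf 1$ to $\zeta$ or $\varphi$ affects no other variable. We may therefore take $\mathbf 1^\top\tau_d\zeta=0$ in the analysis and use the state
$$z=\mathrm{col}(x,v,\lambda,\zeta,\Pi\varphi),$$
where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Equations (1) and (2a)–(2e) become
$$
\dot z=F(z)+B_\sigma\sigma+B_dd,\tag{4}
$$
with $F$ globally Lipschitz. The signal $y$ is a globally Lipschitz function of $z$.

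## III. System Steady State and Stability

### A. Equilibrium Analysis

Define
$$Z=\big(G+\beta^{\mathcal E\top}(R^{\mathcal E})^{-1}\beta^{\mathcal E}+\beta^{\mathcal G\top}(R^{\mathcal G})^{-1}\beta^{\mathcal G}\big)^{-1},\qquad N=(R^{\mathcal G})^{-1}\beta^{\mathcal G}Z .$$
In steady state,
$$I=Yu+Nd,\qquad Y=(R^{\mathcal G})^{-1}-N\beta^{\mathcal G\top}(R^{\mathcal G})^{-1}.$$
The matrix $Z^{-1}$ is positive definite with nonpositive off-diagonal entries, so $Z$ is entrywise nonnegative. Hence
$$
Y=Y^\top,\qquad Y_{ij}\le0\ \ (i\ne j),\qquad Y\mathbf 1=NG\mathbf 1>0.\tag{5}
$$
In particular, $Y$ is positive definite.

Freeze $\sigma$ and $d$, and put $s=r^\top\sigma$. At an equilibrium of (4), $v=u$ and $\lambda=\ell\mathbf 1$ for some scalar $\ell$. Equation (3) and the sum of (2c) give
$$m=\ell r-Yu-Nd,\qquad u=\mathrm{sat}(u+\mathcal Km),\tag{6}$$
$$s=r^\top u+\ell\textstyle\sum_i b_i.\tag{7}$$
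Moreover, $y=(M/n)\mathbf 1$, where $M=\mathbf 1^\top m$.

Note that $m_i>0$ forces $u_i=V_{\max}$, and $m_i<0$ forces $u_i=V_{\min}$. Both $u_i$ and $m_i$ are nondecreasing functions of $w_i$. Their increments between any two states therefore satisfy
$$\tilde u_i\tilde m_i\ge0.\tag{8}$$

**Lemma 1 (Steady-State Characteristic).** Equations (6)–(7) have a unique solution, which is globally Lipschitz in $(s,d)$. The function $M(s,d)$ is nondecreasing in $s$, and its zero set $S(d)$ is a nonempty closed interval. For some $K$ independent of $(s,d)$,
$$\mathrm{dist}(s,S(d))\le K|M(s,d)|.\tag{9}$$
The map $d\mapsto S(d)$ is globally Lipschitz in the Hausdorff distance.

*Proof.* For fixed $\ell$, (6) is the optimality condition for minimizing $\frac12u^\top Yu+(Nd-\ell r)^\top u$ over $\mathcal U$. It thus has a unique solution. By (8), increments satisfy $\tilde u^\top Y\tilde u\le\tilde u^\top(\tilde\ell r-N\tilde d)$, so the solution is Lipschitz in $(\ell,d)$.

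Fix $d$ and let $\tilde\ell>0$. If the smallest component $\tilde u_i$ were negative, (5) would give $(Y\tilde u)_i\le\tilde u_i(Y\mathbf 1)_i<0$. Then $\tilde m_i>0$, contradicting (8). Thus $\tilde u\ge0$.

If $\tilde u_i>0$, then $\tilde m_i\ge0$ by (8). If $\tilde u_i=0$, then
$$\tilde m_i=r_i\tilde\ell-\sum_{j\ne i}Y_{ij}\tilde u_j\ge r_i\tilde\ell .$$
So every $m_i$ is nondecreasing in $\ell$. Wherever $M\neq0$, some $m_i$ is nonzero and the corresponding $u_i$ is locally constant. There $M$ increases with $\ell$ at rate at least $r_{\min}$. Consequently $M$ has a zero within distance $|M|/r_{\min}$ of any given $\ell$.

By (7), $\ell\mapsto s$ is an increasing bijection. It is bi-Lipschitz uniformly in $d$, and Lipschitz in $d$. This proves all claims but the last. For that one, take $s\in S(d')$ in (9) and use $|M(s,d)|=|M(s,d)-M(s,d')|$. ∎

#### 1) Optimal Steady-State Conditions

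The single scalar condition $M=0$ suffices for global optimality.

**Lemma 2 (Optimal Sharing).** If $s\in S(d)$, the equilibrium current $\bar I$ satisfies $J(\bar I)=J^*(d)$.

*Proof.* Let $(\bar u,m,\ell)$ solve (6)–(7). Since $M=0$, we have $\ell=\mathbf 1^\top\bar I/\mathbf 1^\top r$ and $J(\bar I)=\|m\|_1$. We may assume $m\ne0$. For any $u\in\mathcal U$,
$$J(Yu+Nd)=\|-m+A(u-\bar u)\|_1,\qquad A=Y-\frac{r(Y\mathbf 1)^\top}{\mathbf 1^\top r}.$$
By (5), $A$ has strictly negative off-diagonal entries, and $\mathbf 1^\top A=0$. Hence, for any vector $p$,
$$(A^\top p)_j=\sum_{i\neq j}|A_{ij}|(p_j-p_i).$$

Set $p_j=-\mathrm{sign}(m_j)$ where $m_j\ne0$, and determine the other components from $(A^\top p)_j=0$. Each of those components is a weighted average, with positive weights, of all the remaining ones. By the maximum principle, this linear system has a unique solution, and $|p_j|\le1$ for all $j$.

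If $m_j<0$, then $p_j=1$, so $(A^\top p)_j\ge0$, and also $u_j-\bar u_j\ge0$. If $m_j>0$, both inequalities are reversed. Therefore $p^\top A(u-\bar u)\ge0$, and
$$J(Yu+Nd)\ge p^\top\big(-m+A(u-\bar u)\big)\ge\|m\|_1 .\qquad∎$$

### B. Lyapunov Stability Analysis

Call a constant *structural* if it depends only on:

- upper and positive lower bounds for the electrical parameters, the ratings and the parameters in (2a)–(2d);
- the largest number of DGs at one bus;
- upper and positive lower bounds for the nonzero eigenvalues of $\mathcal L$.

Structural constants do not otherwise depend on the size or topology of the microgrid. We denote them by $a,c,C,C_0$. In Sections III and IV, $K$ denotes a constant that may depend on the whole microgrid and its tuning, but not on the load or the initial state. The values of $c$, $C$ and $K$ may change from line to line.

**Lemma 3 (Contraction for All Gains).** Let Assumption 1 hold. There is an inner product on the state space of (4), whose norm $\|\cdot\|$ is equivalent to $|\cdot|$ with structural constants, such that
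$$\langle z-z',F(z)-F(z')\rangle\le-a\|z-z'\|^2\tag{10}$$
for a structural $a>0$.

*Proof.* Let tildes denote differences between two solutions with the same $(\sigma,d)$. Put
$$\mathcal Q=\mathrm{bdiag}(L^{\mathcal G},L^{\mathcal E},C^{\mathcal N}),\qquad \mathcal P=\mathrm{bdiag}(R^{\mathcal G},R^{\mathcal E},G),$$
$$H_0=\tfrac12\big(\tilde x^\top\mathcal Q\tilde x+\tilde v^\top\tau\mathcal K^{-1}\tilde v+\tilde\lambda^\top\tau_p\tilde\lambda+\tilde\zeta^\top\tau_d\tilde\zeta\big).$$
The incidence and Laplacian terms cancel in $\dot H_0$. Using (3) and then (8),
$$
\begin{aligned}
\dot H_0&=-\tilde x^\top\mathcal P\tilde x-\tilde\lambda^\top\mathcal B\tilde\lambda+\tilde u^\top(\tilde I-\Lambda^{-1}\tilde\lambda)+\tilde v^\top\mathcal K^{-1}(\tilde u-\tilde v)\\
&=-\tilde x^\top\mathcal P\tilde x-\tilde\lambda^\top\mathcal B\tilde\lambda-(\tilde u-\tilde v)^\top\mathcal K^{-1}(\tilde u-\tilde v)-\tilde u^\top\tilde m\\
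&\le-cD,
\end{aligned}
$$
where $D=|\tilde x|^2+|\tilde\lambda|^2+|\tilde u-\tilde v|^2$.

To control the remaining states, define
$$H_1=-\tilde v^\top L^{\mathcal G}\tilde I,\qquad H_2=(\mathcal L\tilde\zeta)^\top\tau_p\tilde\lambda,\qquad H_3=\tfrac12|\Pi\tilde\varphi|^2 .$$
By (3), $|\tilde m|^2\le CD$. Writing $\tilde u=\tilde v+(\tilde u-\tilde v)$ and applying Young's inequality gives
$$
\dot H_1\le-\tfrac12|\tilde v|^2+CD,\qquad
\dot H_2\le-\tfrac12|\mathcal L\tilde\zeta|^2+C(D+|\tilde v|^2),\qquad
\dot H_3\le-c|\Pi\tilde\varphi|^2+CD.
$$
Since $\mathbf 1^\top\tau_d\tilde\zeta=0$, we have $\tilde\zeta^\top\tau_d\tilde\zeta\le(\Pi\tilde\zeta)^\top\tau_d\Pi\tilde\zeta$. Thus $|\mathcal L\tilde\zeta|\ge c|\tilde\zeta|$. Also $|H_1|+|H_2|\le CH_0$.

For a small structural $\theta>0$, the quadratic form $H=H_0+\theta H_1+\theta^2(H_2+H_3)$ is therefore equivalent to $|\tilde z|^2$ and satisfies $\dot H\le-2aH$. Take $\|\tilde z\|^2=H$. ∎

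By (10), the flow of (4) with frozen $(\sigma,d)$ is a contraction, so it has a unique equilibrium $\bar z(\sigma,d)$. Applying (10) to two equilibria shows that $\bar z$ is Lipschitz with a structural constant.

Along a solution of the complete system, define
$$E=\|z-\bar z(\sigma,d)\|,\qquad\rho=\mathrm{dist}(s,S(d)),\qquad e=y-\frac{M(s,d)}n\mathbf 1 .$$

**Lemma 4 (Error Dynamics).** Let Assumption 1 hold, let $d$ be Lipschitz, and let the gains $g_i(t)\ge0$ be continuous. Then
$$\dot E\le-aE+C_0(|\dot\sigma|+|\dot d|),\qquad|e|\le C_0E,\tag{11}$$
$$\dot\rho\le\sum_ir_ig_i\Big(|e_i|-\frac{|M|}n\Big)+K|\dot d|,\tag{12}$$
$$|y|+|J(I)-J^*(d)|\le K(E+\rho).\tag{13}$$

*Proof.* Differentiating $E^2/2$ and using (10) gives $E\dot E\le-aE^2+E\|\dot{\bar z}\|$. Together with the Lipschitz bounds on $\bar z$ and $y$, this proves (11).

By Lemma 1, the motion of $S(d)$ contributes at most $K|\dot d|$ to $\dot\rho$. The motion of $s$ contributes $\mathrm{sign}(M)\dot s$ if $M\ne0$, and at most $|\dot s|$ if $M=0$. Substituting $\dot s=-\sum_ir_ig_i(M/n+e_i)$ proves (12).

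For (13), compare with the equilibrium at the point of $S(d)$ nearest to $s$. There $y=0$, and $J=J^*(d)$ by Lemma 2. ∎

## IV. Tuning Guidelines for Stability Guarantees

### A. A Self-Tuning Strategy

Each DG sets its gain locally by
$$g_i=\gamma_i/\psi(q_i),\qquad\dot q_i=|y_i|,\qquad q_i(0)\ge0,\tag{14}$$
where $\gamma_i>0$ is arbitrary.

**Assumption 2.** The function $\psi:[0,\infty)\to[1,\infty)$ is locally Lipschitz, nondecreasing and unbounded, and $\psi(q^2)/\psi(q)$ is bounded.

An example is $\psi(q)=1+\log(1+q)$. Admissible functions can diverge arbitrarily slowly: interpolate the values $1,2,3,\dots$ at points that grow at least by squaring. Iterating the last condition bounds $\psi$ by a power of $\log q$ for large $q$. In particular, $\int^\infty dq/\psi(q)=\infty$ and $t/\psi(t)\to\infty$.

**Theorem 1 (Optimal Sharing on Every Microgrid).** Let Assumptions 1 and 2 hold. Consider any microgrid (1) with the controller (2), (14), any positive tuning parameters and any initial state. Then $u(t)\in\mathcal U$ for all $t\ge0$, and the following hold.

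**(a)** If $d$ is constant, the complete state converges to an equilibrium, every gain $g_i$ has a positive limit, and
$$\lim_{t\to\infty}J(I(t))=J^*(d),\qquad\int_0^\infty|J(I(t))-J^*(d)|\,dt<\infty .$$
In particular, the limiting currents are exactly proportional to the ratings whenever sharing is feasible.

**(b)** If $d$ is Lipschitz with $|\dot d|\le\delta$, then
$$\limsup_{t\to\infty}\frac{|J(I(t))-J^*(d(t))|}{\psi(t)}\le K\delta .$$

*Proof.* The vector field is locally Lipschitz with linear growth, so solutions exist for all time. We treat both parts together, with $\delta=0$ in (a).

*Case 1: every $q_i$ tends to infinity.* Then all gains tend to zero. Since $|e_i|-|M|/n\le2|e_i|-|y_i|$, inequality (12) gives
$$\dot\rho\le-r_{\min}\|\dot\sigma\|_1+K(\max_ig_i)E+K\delta .$$
Put $W=E+(2C_0/r_{\min})\rho$. By (11), for all sufficiently large $t$,
$$\dot W\le-\tfrac a2E-C_0\|\dot\sigma\|_1+K\delta.\tag{15}$$
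If $\delta=0$, this makes $\dot\sigma$ integrable. However,
$$\int_0^\infty|\dot\sigma_i|\,dt=\gamma_i\int_{q_i(0)}^\infty\frac{dq}{\psi(q)}=\infty .$$
So Case 1 cannot occur under a constant load.

If $\delta>0$, (15) gives $W=O(t)$, and (13) gives $q_i=O(t^2)$. For large $t$ we thus have $q_i\le t^4$, and hence $\psi(q_i)\le K\psi(t)$. By (9),
$$\rho\le K(|y_1|+E)\le K\psi(t)\big(|\dot\sigma_1|+E\big).$$
Therefore $\dot W\le-W/(K\psi(t))+K\delta$ after some time $t_0$. As $\psi$ is nondecreasing,
$$W(t)\le \exp\Big(-\frac{t-t_0}{K\psi(t)}\Big)W(t_0)+K\delta\psi(t).$$
Together with (13), this proves (b) in this case.

*Case 2: some $q_j$ is bounded.* Then $y_j$ is integrable. By (11) and (9),
$$|y_i|\le|y_j|+2C_0E\quad\text{for all }i,\qquad\rho\le K(|y_j|+E).\tag{16}$$
For each $i$, either $q_i$ is bounded and $\dot\sigma_i$ is integrable, or $g_i\to0$. Hence $|\dot\sigma|\le f(t)+o(1)E$ for some integrable $f\ge0$. For large $t$, (11) becomes
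$$\dot E\le-\tfrac a2E+C_0f+C_0\delta.\tag{17}$$
It follows that $\limsup E\le K\delta$. Also
$$\rho(t)\le\int_{t-1}^t(\rho+|\dot\rho|)\,dt',\qquad|\dot\rho|\le K(|\dot\sigma|+\delta).$$
With (16), this gives $\limsup\rho\le K\delta$, and (b) follows from (13).

If $\delta=0$, then $E$ and $\rho$ tend to zero, and (17) makes $E$ integrable. By (16), so are $\rho$ and every $y_i$. Thus $q$, $\sigma$ and $\varphi$ converge, and $z\to\bar z(\sigma(\infty),d)$. The remaining claims of (a) follow from (13). ∎

**Remark 1.** Since the initial state is arbitrary, part (a) covers any finite sequence of load steps and topology changes after which Assumption 1 holds. Adaptation is driven by saturation: while no converter saturates, $m=0$ and $y$ decays exponentially. Part (a) asserts convergence, and does not claim an exponential rate or Lyapunov stability of each equilibrium.

### B. A Fixed-Gain Strategy for G.E.S.

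When bounds on the components are known, adaptation is unnecessary.

**Theorem 2 (Global Exponential Stability).** Let Assumption 1 hold, and let $g_i\equiv\gamma$ for all $i$, with
$$0<\gamma\le\gamma^*:=\frac{a}{2C_0^2(1+2r_{\max}/r_{\min})}.$$
The threshold $\gamma^*$ is structural. For every constant load, the equilibrium set of (1)–(2) is G.E.S., every solution converges exponentially to a point of it, and every such point satisfies $J(I)=J^*(d)$. If $|\dot d|\le\delta$, then
$$\limsup_{t\to\infty}|J(I(t))-J^*(d(t))|\le K\delta .$$

*Proof.* Here $|\dot\sigma|\le\gamma(|M|/\sqrt n+C_0E)$, and (12) gives
$$\dot\rho\le-\gamma r_{\min}|M|+\gamma r_{\max}\sqrt n\,C_0E+K|\dot d|.$$
Put $W=E+2C_0\rho/(r_{\min}\sqrt n)$. By (11), the choice of $\gamma^*$ and (9),
$$\dot W\le-\frac a2E-\frac{\gamma C_0}{\sqrt n}|M|+K|\dot d|\le-\frac WK+K|\dot d| .$$
The tracking bound follows from (13).

For constant $d$, the equilibria are exactly the states with $W=0$, and they are optimal by Lemma 2. Since $\bar z$ is Lipschitz, $W$ is equivalent to the distance from this set, which proves G.E.S. Finally, $\dot\sigma$ and $\dot\varphi$ decay exponentially by (13), so the state converges exponentially to a point. ∎

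## V. Case Study: A Limit on All Controllers

Theorem 1 needs no network data, but its tracking bound contains $\psi$. Theorem 2 has no such factor, but it needs component bounds. Without voltage limits, Lemma 3 would give both advantages at once: take $g_i=0$ and replace $\mathrm{sat}$ by the identity. We now show that with voltage limits no controller has both.

### A. Plug-and-Play versus Load Tracking

Let $\Sigma$ be a microgrid with two DGs and a nominal load $d^0$. Fix a tolerance $\varepsilon>0$ and a fraction $\vartheta\in(0,1]$ of the voltage band.

- A load is *$\vartheta$-feasible* if some steady state shares current exactly with $|u_i-V^*|\le\vartheta\Delta$ for both DGs.
- An *admissible controller* is any deterministic causal rule that produces a measurable $u(t)\in\mathcal U$ and gives unique closed-loop solutions for all time. It may use the entire past of all voltages and currents of $\Sigma$, including the total currents drawn at its buses. It may be centralized, time-varying, adaptive or infinite-dimensional.
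- An *extension* of $\Sigma$ adds one bus without a DG and two lines. It is *plugged in* with zero line currents and an arbitrary capacitor voltage, without notifying the controller.
- A controller *recovers* from an extension if $|I_1/r_1-I_2/r_2|\le\varepsilon$ for all sufficiently large $t$, whenever the extension is plugged in after an arbitrary load history and the loads are nominal thereafter.

**Theorem 3 (Price of Plug-and-Play).** For every $\vartheta\in(0,1]$ and $\varepsilon>0$, there are a two-DG microgrid $\Sigma$, a nominal load $d^0$, a constant $K$ and extensions $\Sigma_T$, $T\ge K$, with the following properties.

**(a)** The nominal loads of $\Sigma$ and of every $\Sigma_T$ are $\vartheta$-feasible.

**(b)** Suppose an admissible controller recovers from $\Sigma_T$. Then, for every initial state, there is a Lipschitz load on $\Sigma$ with
$$d(0)=d^0,\qquad|d-d^0|\le K,\qquad|\dot d|\le K/T,$$
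and there are times $t_k\to\infty$ at which $d(t_k)$ is $\vartheta$-feasible but
$$|I_1(t_k)/r_1-I_2(t_k)/r_2|>\varepsilon .$$

For two DGs, $J$ is a fixed multiple of $|I_1/r_1-I_2/r_2|$. Since $T$ is arbitrary, no admissible controller can have the convergence property of Theorem 1(a) on all microgrids together with the bound of Theorem 1(b) for a bounded $\psi$.

The mechanism is the following. When a small DG reaches its limit, sharing forces a large DG to move its voltage. A slow LC circuit can be attached so that this motion feeds energy into the circuit. To the controller, the resulting oscillation looks like slow load drift.

*Proof.* Choose the voltage unit so that $\Delta=1$. Fix $\alpha\ge0$ with
$$\Theta:=\vartheta(2+\alpha)>4/\pi .$$
We will choose $\mu\in(0,1)$ small, then $\kappa>0$ small, and then $T$ large.

*Step 1: The microgrids.* The microgrid $\Sigma$ has DG $i$ at bus $i$ for $i=1,2$, and one line of unit resistance between the buses. Its inductances and capacitances equal one. The other parameters are

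| $i$ | $r_i$ | $R_i^{\mathcal G}$ | $G_i$ |
|---|---|---|---|
| 1 | $\kappa^2$ | $\kappa^{-1}$ | $\kappa^3$ |
| 2 | $\kappa^{-1}$ | $\kappa^3$ | $\kappa^3+\alpha\kappa^{-2}$ |

Let $d_i^0=r_i/2-G_iV^*$. The input $u^0=(V^*+\kappa/2,\ V^*+\kappa^2/2)$ gives a steady state with $V_1=V_2=V^*$ and $I=r/2$.

The extension $\Sigma_T$ adds:

- bus 3, with capacitance $T/\kappa$, conductance $\kappa$ and current load $-\kappa V^*$;
- a line from bus 1 to bus 3, with inductance $T/\mu$ and resistance $\kappa$;
- a line from bus 2 to bus 3, with inductance $\kappa T$ and resistance $\kappa^2$.

The steady state persists with $V_3=V^*$ and no current in the new lines. This proves (a) for $\kappa<\vartheta$. Tildes now denote deviations from this steady state, so containment implies $|\tilde u_i|\le1+\kappa$.

*Step 2: The slow dynamics.* Let $\xi_1$ and $\xi_2/\kappa$ be the currents in the two new lines, and let $\xi_3=\tilde V_3$. Then $\Sigma$ sees the load
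$$d=d^0+(\xi_1,\ \xi_2/\kappa).\tag{18}$$
Plug in at time $t_0$ with $\xi=(0,0,3/\mu)$. Let primes denote derivatives with respect to $\mathbf t=(t-t_0)/T$. Then
$$\xi_1'=\mu(\tilde V_1-\xi_3-\kappa\xi_1),\qquad\xi_2'=\tilde V_2-\xi_3-\kappa\xi_2,\qquad\xi_3'=\kappa\xi_1+\xi_2-\kappa^2\xi_3.\tag{19}$$

Let $A_\Sigma$ be the Hurwitz state matrix of $\Sigma$, and let $\hat x(\tilde u,\xi)$ be its steady-state deviation for frozen inputs. Since $d\tilde x/dt=A_\Sigma(\tilde x-\hat x)$, we have the exact identity
$$\tilde x=\hat x(\tilde u,\xi)+A_\Sigma^{-1}\tilde x'/T.\tag{20}$$
Kirchhoff's laws give
$$
\begin{aligned}
\hat I_1&=\kappa(\tilde u_1-\hat V_1)=G_1\hat V_1+\hat V_1-\hat V_2+\xi_1,\\
\hat I_2&=\kappa^{-3}(\tilde u_2-\hat V_2)=G_2\hat V_2+\hat V_2-\hat V_1+\xi_2/\kappa .
\end{aligned}
$$
As $\kappa\to0$, these linear forms in $(\tilde u,\xi)$ satisfy
$$\hat V_2\to\tilde u_2,\qquad\hat V_1\to\tilde u_2-\xi_1,\qquad\kappa^2\hat I_2\to\alpha\tilde u_2 .$$

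Define the scaled sharing error $\eta=\kappa(I_1/r_1-I_2/r_2)=\tilde I_1/\kappa-\kappa^2\tilde I_2$. Let $\mathcal R$ stand for any term of the form $P\tilde x'/T$, with a matrix $P$ independent of $T$. By (19)–(20),
$$\xi'=A_\kappa\xi+B_\kappa\tilde u+\mathcal R,\qquad\eta=a_1\tilde u_1-a_2\tilde u_2+h(\xi)+\mathcal R,\tag{21}$$
where $h$ is linear. Apart from $\mathcal R$, the coefficients converge as $\kappa\to0$ to those of
$$
\begin{gathered}
\xi_1'=\mu(\tilde u_2-\xi_1-\xi_3),\qquad\xi_2'=\tilde u_2-\xi_3,\qquad\xi_3'=\xi_2,\\
\eta=\tilde u_1-(1+\alpha)\tilde u_2+\xi_1.
\end{gathered}\tag{22}
$$
Exact sharing in a steady state of $\Sigma$ means $a_1\tilde u_1-a_2\tilde u_2+h(\xi)=0$. Hence the load (18) is $\vartheta$-feasible whenever
$$|h(\xi)|\le\Theta_\kappa:=(a_1+a_2)(\vartheta-\kappa),\tag{23}$$
and $\Theta_\kappa\to\Theta$ as $\kappa\to0$.

*Step 3: Bounds that hold for every controller.* Fix $\mu$ and $\kappa$. Since $A_\Sigma$ is Hurwitz and $u$ is bounded, there is a fixed ball that $\tilde x$ eventually enters under the nominal load. Assume $\tilde x(t_0)$ lies in that ball.

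The matrix $A_\kappa$ is Hurwitz. Indeed, $\hat V=-Z(d-d^0)$ when $\tilde u=0$, with $Z$ positive definite. So the energy $\frac12(\xi_1^2/\mu+\xi_2^2/\kappa+\xi_3^2/\kappa)$ has a negative definite derivative along $\xi'=A_\kappa\xi$.

Apply variation of constants and integrate the term $\mathcal R$ by parts. On every finite interval starting at the plug-in,
$$\sup|\xi|\le K(1+\sup|\tilde x|/T),\qquad\sup|\tilde x|\le K(1+\sup|\xi|).$$
For large $T$, both $\xi$ and $\tilde x$ are therefore bounded, uniformly in $T$ and in the controller. By (18)–(19),
$$|d-d^0|\le K,\qquad|\dot d|\le K/T.\tag{24}$$
Integration by parts also shows that the integral of any $\mathcal R$ against a decaying matrix exponential is $O(1/T)$.

*Step 4: Sharing imposes antistable dynamics.* Put $\nu=\mu/(1+\mu^2)$, and define
$$\chi_0=\xi_1-\nu(\xi_2-\mu\xi_3),\qquad\chi=(\xi_2,\xi_3)^\top .$$
These coordinates block-diagonalize (22), with
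$$\chi_0'=-\mu\chi_0+\mu^2\nu\tilde u_2,\qquad\chi_0(0)=3\nu,\qquad|\chi(0)|=3/\mu .$$
The eigenvalue $-\mu$ is separated from the other two, $\pm\mathrm i$. For small $\kappa$, continuity of the spectral projections therefore gives coordinates that block-diagonalize $A_\kappa$ exactly and converge to those above. We use these exact coordinates and keep the names $\chi_0,\chi$.

In the limiting equation, $|\tilde u_2|\le1$ gives $|\chi_0|\le3\nu$. Hence, for small $\kappa$ and then large $T$,
$$|\chi_0(\mathbf t)|\le4\mu\qquad\text{for all }\mathbf t\ge0.\tag{25}$$

Solve the second equation of (21) for $\tilde u_2$ and substitute it in the equation for $\chi$. This gives
$$\chi'=F_\kappa\chi+P_\kappa\,\mathrm{col}(\tilde u_1,\chi_0,\eta)+\mathcal R .$$
With $\varpi=\nu/(2+2\alpha)$, the limits as $\kappa\to0$ are
$$
F_0=\begin{bmatrix}2\varpi&-1-2\varpi\mu\\1&0\end{bmatrix},\qquad
P_0=p_0\begin{bmatrix}1&1&-1\end{bmatrix},\qquad
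p_0=\frac1{1+\alpha}\begin{bmatrix}1\\0\end{bmatrix},
$$
and $h\to\chi_0+\nu[\,1\ \ {-\mu}\,]\chi$.

Both eigenvalues of $F_0$ have real part $\varpi>0$, so $-F_\kappa$ is Hurwitz for small $\kappa$. Since $\chi$ is bounded,
$$\chi(\mathbf t)=-\int_0^\infty e^{-F_\kappa\theta}P_\kappa\,\mathrm{col}(\tilde u_1,\chi_0,\eta)(\mathbf t+\theta)\,d\theta+O(1/T).\tag{26}$$

Let $\omega^2=1+2\varpi\mu-\varpi^2$. Direct computation gives
$$e^{-F_0\theta}p_0=\frac{e^{-\varpi\theta}}{1+\alpha}\begin{bmatrix}\cos\omega\theta-\frac\varpi\omega\sin\omega\theta\\[2pt]-\frac1\omega\sin\omega\theta\end{bmatrix}.$$
Define
$$N_1=\int_0^\infty\big|\nu[\,1\ \ {-\mu}\,]e^{-F_0\theta}p_0\big|\,d\theta=\int_0^\infty2\varpi e^{-\varpi\theta}\Big|\cos\omega\theta+\frac{\mu-\varpi}\omega\sin\omega\theta\Big|\,d\theta,$$
$$N_2=\int_0^\infty|e^{-F_0\theta}p_0|\,d\theta .$$
As $\mu\to0$, we have $N_1\to4/\pi$, because $|\cos|$ has mean $2/\pi$. Likewise $\mu N_2\to2$. Fix $\mu$ so that
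$$(1+4\mu)N_1+4\mu<\Theta,\qquad(1+4\mu)N_2<3/\mu.\tag{27}$$

The kernel in (26) converges in $L^1$ as $\kappa\to0$. Combine (25)–(27) with $|\tilde u_1|\le1+\kappa$. For small $\kappa$ and then all large $T$, we obtain
$$
|\eta|\le\kappa\varepsilon\ \text{ on }[\mathbf t,\infty)\quad\Longrightarrow\quad|h(\xi(\mathbf t))|<\Theta_\kappa\ \text{ and }\ |\chi(\mathbf t)|<|\chi(0)|.\tag{28}
$$

*Step 5: Recovery requires a violation at a feasible load.* Suppose the controller recovers. By continuity of $\eta$, there is a smallest $\mathbf t_*\ge0$ such that $|\eta|\le\kappa\varepsilon$ on $[\mathbf t_*,\infty)$.

The second conclusion of (28) shows that $\mathbf t_*>0$. The first conclusion and (23) show that the load (18) is $\vartheta$-feasible throughout a neighborhood of $\mathbf t_*$. By minimality of $\mathbf t_*$, that neighborhood contains an instant with $|\eta|>\kappa\varepsilon$.

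*Step 6: Repetition on $\Sigma$ alone.* Construct the load in cycles.

1. Hold $d=d^0$ for at least one time unit, and until $\tilde x$ lies in the ball of Step 3.
2. Apply the load (18) that a plug-in at this instant would have produced. The controller receives the same data as in that experiment, so it reaches the violation of Step 5 in finite time.
3. Return $d$ to $d^0$ along a straight line at speed $K/T$.

The load is continuous, because (18) starts at $d^0$, and it satisfies (24). Each cycle supplies one time $t_k$. ∎

**Remark 2.** The example is a worst case within the model (1). It uses very unequal ratings, a lightly damped extension and a large initial capacitor offset. If $\vartheta>2/\pi$, one can take $\alpha=0$, so that both loads of $\Sigma$ consume current and have negligible conductance. Smaller $\vartheta$ uses a stiff, battery-like load at bus 2. No claim is made that the obstruction occurs in every microgrid.

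### B. Consequence for Scalable Stability Certificates

**Corollary 1.** Let $\vartheta$, $\varepsilon$, $\Sigma$ and $\Sigma_T$ be as in Theorem 3. No admissible controller that is finite-dimensional, time-invariant and locally Lipschitz has both of the following properties on $\Sigma$ and on all $\Sigma_T$:

1. for every constant load, the closed loop has a globally asymptotically stable equilibrium;
2. that equilibrium satisfies $|I_1/r_1-I_2/r_2|\le\varepsilon/2$ whenever the load is $\vartheta$-feasible.

*Proof.* Such a controller recovers from every $\Sigma_T$. Write its closed loop on $\Sigma$ as $\dot X=f(X,d)$, with equilibrium $\bar X(d)$, and let $\mathcal D=\{d:|d-d^0|\le K\}$.

Fix $\epsilon_1>0$. We show that $|X(t)-\bar X(d(t))|\le\epsilon_1$ for all $t$, provided $X(0)=\bar X(d(0))$ and $d$ moves slowly enough in $\mathcal D$. For small $\epsilon_1$ and large $T$, this contradicts Theorem 3(b).

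A globally asymptotically stable equilibrium of a locally Lipschitz field has a smooth, positive definite, radially unbounded Lyapunov function with negative definite derivative [16, Thm. 4.17]. For each $d\in\mathcal D$, choose a sublevel set $\Omega$ of such a function, with positive level and diameter at most $\epsilon_1$. For loads in some open neighborhood $U$ of $d$, the field still points strictly inward on $\partial\Omega$. So $\Omega$ is forward invariant while the load stays in $U$, and $\bar X(U)\subset\mathrm{int}\,\Omega$. As the diameter can be arbitrarily small, $\bar X$ is continuous.

By compactness, there is $\epsilon_2>0$ such that, for every $d\in\mathcal D$, some pair $(\Omega,U)$ contains the closed $\epsilon_2$-balls around $\bar X(d)$ and $d$. The set
$$\mathcal T=\{(X,d):d\in\mathcal D,\ |X-\bar X(d)|\le\epsilon_2\}$$
is compact. From each of its points, the frozen-load solution comes strictly within $\epsilon_2/2$ of $\bar X(d)$ at some time $t\ge1$. By compactness again, these times can be chosen below a common bound $t_1$.

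For sufficiently slow loads, continuous dependence now shows that every solution starting in $\mathcal T$ returns to $\mathcal T$ after a time in $[1,t_1]$. Meanwhile $d$ stays in $U$, so both $X$ and $\bar X(d)$ stay in $\Omega$. Induction completes the proof. ∎

Corollary 1 does not conflict with the certificates of [1], [8], [9], whose tunings depend on the network. It shows that, under exact containment, some such dependence is unavoidable, even for *practical* current sharing.

## VI. Conclusion and Future Work

For DC microgrids with ZI loads and connected undirected communication, converter voltage containment is compatible with global convergence to the best possible current sharing under constant loads. The self-tuning controller achieves this without network data. When component and communication bounds are known, a fixed gain makes the set of optimal equilibria G.E.S. Without such bounds, the price is a tracking factor that may grow arbitrarily slowly but cannot stay bounded for any deterministic causal controller.

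The results are analytical and concern the linear plant (1). Constant-power loads, communication delays and transient limits on the load-bus voltages are not covered. Persistent measurement noise would also keep increasing $q_i$, so an implementation would need a dead zone in (14) or a gain floor based on Theorem 2. These are natural subjects for further work.
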